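# A SHORT PROOF OF STRONG CONVERGENCE OF A VISCOSITY METHOD FOR EQUILIBRIUM AND FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Chang, Cho and Kim proved that a relaxed viscosity iteration in a real Hilbert space converges strongly to a common solution, assumed to exist, of a monotone equilibrium problem with the standard convexity and continuity properties and a nonexpansive fixed point problem. We derive their theorem from one inequality and one passage to a weak limit. The proof needs no preliminary bound on the iterates, no proof of asymptotic regularity and no auxiliary lemma on sequences. Their two conditions on the variation of the parameters are not used.

**AMS (MOS) Subject Classification.** 47H09, 47H10, 47J25

## 1. INTRODUCTION AND PRELIMINARIES

In what follows, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The *equilibrium problem* associated with $\phi:C\times C\to\mathbb R$ asks for a point $w\in C$ with

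$$\phi(w,y)\ge 0,\quad \forall y\in C. \tag{1.1}$$

We write $EP(\phi)$ for its solution set and $F(T)$ for the fixed point set of a mapping $T$. Minimization problems and variational inequalities can be put in the form (1.1); see Blum and Oettli [4].

Combettes and Hirstoaga [7] studied resolvent methods for (1.1). Takahashi and Takahashi [14] combined the resolvent with the viscosity method of Moudafi [10] in order to approximate a point of $F(T)\cap EP(\phi)$ for nonexpansive $T$. Chang, Cho and Kim [6, Theorem 2.1] then proved strong convergence of the relaxed scheme (2.1) below. They bound the iterates, compare consecutive resolvents, obtain asymptotic regularity from Suzuki's lemma [13], and conclude with a lemma on recursive inequalities of the kind found in Xu [16].

The shortest later approach known to us goes back to Maingé [9]; for related schemes see Aoyama and Kohsaka [1], Sipoş [12], Zhang and Wang [17], and the recent preprint [18], which also treats vanishing resolvent parameters. In Maingé's approach one first proves that the iterates are bounded and then distinguishes two cases. If the error is eventually monotone, the lemma on recursive inequalities is applied. Otherwise one argues along the indices at which the error increases. Saejung and Yotkaew [11] and He and Yang [8] packaged the two cases into lemmas on real sequences; a recent lemma of similar type is [3, Lemma 3.1].

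The aim of this paper is to prove the theorem of [6] without the boundedness step, the two cases or any of these lemmas. We keep Maingé's idea of examining unfavourable indices, but choose them differently: they are the indices at which the squared error *fails to shrink by a prescribed factor* $1-\lambda_n$. The other indices then need no analysis. At the unfavourable ones, a single inequality confines the iterates to a ball, makes the residuals vanish, and turns weak convergence into strong convergence. The last of these devices is Browder's [5], and separating the parts of a trajectory inside and outside a ball is familiar from Tikhonov regularization (see Attouch and Czarnecki [2]). Our hypotheses are somewhat weaker than those of [6], but such weakenings are usual with Maingé's method, and the contribution we claim is the proof.

We denote strong convergence by $\to$ and weak convergence by $\rightharpoonup$. The convergence proof takes for granted only Banach's contraction principle and the following textbook facts:

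- A bounded sequence in $H$ has a weakly convergent subsequence.
- A closed convex set is weakly closed, so a convex lower semicontinuous function on $C$ is weakly lower semicontinuous.
- The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $\langle x-P_Kx,\,w-P_Kx\rangle\le0$ for all $x\in H$ and $w\in K$.

As in [6], the conditions on $\phi$ are:

(A1) $\phi(x,x)=0$ for all $x\in C$;

(A2) $\phi(x,y)+\phi(y,x)\le0$ for all $x,y\in C$;

(A3) $\limsup_{t\to0^+}\phi(tz+(1-t)x,y)\le\phi(x,y)$ for all $x,y,z\in C$;

(A4) $\phi(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$.

We need one description of the two solution sets. Both parts are known: the first is Minty's argument (see [4]), and the second describes fixed points as attractive points in the sense of [15].

**Lemma 1.1.** *Let $\phi$ satisfy* (A1)–(A4), *let $T:C\to H$ be nonexpansive and let $w\in C$. Then:*

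(1) *$w\in EP(\phi)$ if and only if $\phi(y,w)\le0$ for all $y\in C$;*

(2) *$w\in F(T)$ if and only if $\|w-Ty\|^2-\|w-y\|^2\le0$ for all $y\in C$.*

*The left sides of these inequalities are convex and lower semicontinuous in $w$. In particular, $F(T)\cap EP(\phi)$ is closed and convex.*

**Proof.** In (1), necessity follows from (A2). For sufficiency, let $y\in C$ and $y_t=ty+(1-t)w$ with $0<t<1$. By (A1) and (A4),

$$0=\phi(y_t,y_t)\le t\phi(y_t,y)+(1-t)\phi(y_t,w)\le t\phi(y_t,y),$$

and (A3) gives $\phi(w,y)\ge0$. In (2), necessity follows from nonexpansiveness, and sufficiency follows by taking $y=w$. The last assertions hold by (A4) and because the expression in (2) is affine and continuous in $w$. ∎

## 2. MAIN RESULTS

**Theorem 2.1.** *Let $\phi:C\times C\to\mathbb R$ satisfy* (A1)–(A4), *let $T:C\to H$ be nonexpansive with $\Omega:=F(T)\cap EP(\phi)\ne\emptyset$, and let $f:H\to H$ be a contraction with constant $\alpha\in(0,1)$. Suppose that $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ and $\{r_n\}$ satisfy, for some constants $a$ and $r$,*

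(i) *$\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n(1-\beta_n)=\infty$;*

(ii) *$\beta_n\ge a>0$ for all $n$;*

(iii) *$r_n\ge r>0$ for all $n$.*

*Let $x_0\in H$, and let $u_n\in C$ and $z_n,x_{n+1}\in H$ satisfy, for $n\ge0$,*

$$\begin{cases}\phi(u_n,y)+\dfrac1{r_n}\langle y-u_n,\,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\[4pt] z_n=\alpha_nf(u_n)+(1-\alpha_n)Tu_n,\\[2pt] x_{n+1}=\beta_nx_n+(1-\beta_n)z_n.\end{cases}\tag{2.1}$$

*Then $x_n\to x^*$, where $x^*\in\Omega$ is the unique point with $x^*=P_\Omega f(x^*)$.*

This contains [6, Theorem 2.1], whose assumptions $\sum\alpha_n=\infty$ and $\beta_n\le b<1$ imply the divergence in (i). The further assumptions $|1-\alpha_n/\alpha_{n+1}|\to0$ and $|r_n-r_{n+1}|\to0$ made there are not needed. It is classical that the first line of (2.1) has exactly one solution $u_n$. The convergence argument does not use this fact, but we prove it in Remark 2.4 for completeness.

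**Proof.** By Lemma 1.1 the projection $P_\Omega$ is defined, and the contraction $P_\Omega f$ has a unique fixed point $x^*$. The hypotheses and (2.1) are unchanged when the origin of $H$ is moved, so we may assume $x^*=0$. Put

$$v=f(0),\qquad k=1-\alpha,\qquad\lambda_n=k\alpha_n(1-\beta_n),\qquad h(z)=2\langle v,z\rangle-k\|z\|^2 .$$

Then $T0=0$ and $h\le\|v\|^2/k$ on $H$. Since $P_\Omega v=0$, we also have

$$\langle v,w\rangle\le0,\quad\forall w\in\Omega. \tag{2.2}$$

**(I) The basic inequality.** Take $y=0$ in (2.1). As $\phi(u_n,0)\le0$ by Lemma 1.1, we get $\langle u_n,x_n-u_n\rangle\ge0$, that is,

$$\|u_n\|^2\le\|x_n\|^2-\|x_n-u_n\|^2. \tag{2.3}$$

Next, $\|z_n-\alpha_nv\|\le\alpha_n\|f(u_n)-f(0)\|+(1-\alpha_n)\|Tu_n\|\le(1-k\alpha_n)\|u_n\|$, and therefore

$$2\langle z_n-\alpha_nv,\,z_n\rangle\le(1-k\alpha_n)\big(\|u_n\|^2+\|z_n\|^2\big).$$

This rearranges to $\|z_n\|^2\le(1-k\alpha_n)\|u_n\|^2+\alpha_nh(z_n)$. Insert this and (2.3) into the identity

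$$\|x_{n+1}\|^2=\beta_n\|x_n\|^2+(1-\beta_n)\big(\|z_n\|^2-\beta_n\|x_n-z_n\|^2\big).$$

Since $1-k\alpha_n\ge\alpha$ and $\beta_n\ge a$, the result is

$$\|x_{n+1}\|^2\le(1-\lambda_n)\|x_n\|^2+(1-\beta_n)\Big[\alpha_nh(z_n)-\alpha\|x_n-u_n\|^2-a\|x_n-z_n\|^2\Big]. \tag{2.4}$$

**(II) Every late step contracts or ends near the solution.** Fix $\varepsilon>0$. We claim that there is an $N$ such that

$$\|x_{n+1}\|^2\le\max\{\varepsilon,\ (1-\lambda_n)\|x_n\|^2\},\quad\forall n\ge N. \tag{2.5}$$

Suppose that the inequality fails for all $n$ in an infinite set $J$. For $n\in J$ the bracket in (2.4) must be positive:

$$\alpha\|x_n-u_n\|^2+a\|x_n-z_n\|^2<\alpha_nh(z_n). \tag{2.6}$$

In particular $h(z_n)>0$, so $\|z_n\|<2\|v\|/k$. After shrinking $J$, we may assume that $z_n\rightharpoonup w$ along $J$. All limits in the rest of this step are taken along $J$.

Since $h$ is bounded above and $\alpha_n\to0$, (2.6) gives $x_n-u_n\to0$ and $x_n-z_n\to0$. Hence $\{u_n\}_{n\in J}$ is bounded and $u_n\rightharpoonup w\in C$. As $f$ and $T$ are Lipschitz,

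$$u_n-Tu_n=(u_n-z_n)+\alpha_n\big(f(u_n)-Tu_n\big)\to0 .$$

For each $y\in C$, we obtain from (A2), (2.1), (iii) and the nonexpansiveness of $T$ that

$$\phi(y,u_n)\le-\phi(u_n,y)\le\tfrac1r\|y-u_n\|\,\|u_n-x_n\|\to0,$$

$$\|u_n-Ty\|^2-\|u_n-y\|^2\le\big(\|u_n-Tu_n\|+\|u_n-y\|\big)^2-\|u_n-y\|^2\to0 .$$

By weak lower semicontinuity, $w$ satisfies both inequalities of Lemma 1.1, so $w\in\Omega$. Now $h(z_n)>0$ and (2.2) give

$$k\|z_n\|^2<2\langle v,z_n\rangle\to2\langle v,w\rangle\le0 .$$

Thus $z_n\to0$, and so $x_{n+1}=z_n+\beta_n(x_n-z_n)\to0$. This contradicts $\|x_{n+1}\|^2>\varepsilon$ for $n\in J$, and (2.5) follows.

**(III) Conclusion.** Since $0\le\lambda_n<1$, induction on (2.5) gives

$$\|x_n\|^2\le\max\Big\{\varepsilon,\ \|x_N\|^2\prod_{j=N}^{n-1}(1-\lambda_j)\Big\},\quad\forall n\ge N.$$

The product tends to $0$ because $\sum\lambda_j=\infty$. Hence $\|x_n\|^2\le\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, $x_n\to0=x^*$. ∎

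The other two theorems of [6] also hold under the weaker conditions.

**Theorem 2.2.** *Let $T:C\to H$ be nonexpansive with $F(T)\ne\emptyset$, and let $f$, $\{\alpha_n\}$, $\{\beta_n\}$ be as in Theorem 2.1. For $x_0\in H$, define*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\big(\alpha_nf(P_Cx_n)+(1-\alpha_n)TP_Cx_n\big),\quad n\ge0.$$

*Then $x_n\to x^*$, where $x^*=P_{F(T)}f(x^*)$.*

**Proof.** For $\phi=0$ and $r_n=1$, the point $u_n=P_Cx_n$ satisfies the first line of (2.1), so Theorem 2.1 applies. ∎

**Theorem 2.3.** *Let $\phi$ satisfy* (A1)–(A4) *with $EP(\phi)\ne\emptyset$, and let $f$, $\{\alpha_n\}$, $\{\beta_n\}$, $\{r_n\}$ be as in Theorem 2.1. Let $x_0\in H$, and replace the second line of* (2.1) *by*

$$z_n=\alpha_nf(x_n)+(1-\alpha_n)u_n .$$

*Then $x_n\to x^*$, where $x^*=P_{EP(\phi)}f(x^*)$.*

**Proof.** Follow the proof of Theorem 2.1 with $Tx=x$ on $C$. Because $f$ is now evaluated at $x_n$, we have $\|z_n-\alpha_nv\|\le\alpha\alpha_n\|x_n\|+(1-\alpha_n)\|u_n\|$, and the computation in (I) gives

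$$\|z_n\|^2\le\alpha\alpha_n\|x_n\|^2+(1-\alpha_n)\|u_n\|^2+\alpha_nh(z_n).$$

Together with (2.3), this yields (2.4) whenever $1-\alpha_n\ge\alpha$, hence for all large $n$. Steps (II) and (III) apply as before, with $u_n-Tu_n=0$. ∎

**Remark 2.4.** The scheme (2.1) is well defined (see [4, 7]). Here is a version of the classical finite intersection argument. Fix $n$, and put

$$\psi(y,w)=\phi(y,w)+\frac{\|w-x_n\|^2-\|y-x_n\|^2}{2r_n},\qquad K_y=\{w\in C:\psi(y,w)\le0\}.$$

Then $\psi$ satisfies (A1)–(A4). Each $K_y$ is closed and convex. It is also bounded, because the convex lower semicontinuous function $\phi(y,\cdot)$ has a continuous affine minorant. Hence $K_y$ is weakly compact.

Given $y_1,\dots,y_m\in C$, let $A=(\psi(y_i,y_j))_{i,j}$. By (A2), $\mu^{\top}A\mu\le0$ for every probability vector $\mu$. Von Neumann's minimax theorem for matrices, with $\mu$ and $\nu$ ranging over probability vectors, gives

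$$\min_\nu\max_\mu\mu^{\top}A\nu=\max_\mu\min_\nu\mu^{\top}A\nu\le0 .$$

So $A\nu\le0$ componentwise for some $\nu$, and $\sum_j\nu_jy_j\in\bigcap_iK_{y_i}$ by (A4). By weak compactness some $u$ lies in every $K_y$, and $u\in EP(\psi)$ by Lemma 1.1(1). Thus, for $y\in C$ and $0<t<1$,

$$0\le\frac1t\,\psi\big(u,u+t(y-u)\big)\le\phi(u,y)+\frac1{r_n}\langle y-u,\,u-x_n\rangle+\frac{t}{2r_n}\|y-u\|^2 .$$

Letting $t\to0^+$ shows that $u$ solves the first line of (2.1). If $u'$ is another solution, testing each inequality at the other point and adding gives $\|u-u'\|^2\le r_n\big(\phi(u,u')+\phi(u',u)\big)\le0$.
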